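\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{a4wide,amsmath,amsthm,amssymb,hyperref}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\NP}{\textup{\textsf{NP}}}
\newcommand{\coNP}{\textup{\textsf{coNP}}}
\newcommand{\EXP}{\textup{\textsf{EXP}}}
\newcommand{\NEXP}{\textup{\textsf{NEXP}}}
\newcommand{\SER}{\ensuremath{\textup{\textsf{succ}-}\exists\RR}}

\title[Hitting Affine Families of Convex Polygons is NEXP-Complete]{Hitting Affine Families of Convex Polygons is NEXP-Complete, with Applications to Robust Optimization and Covering Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
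An affine family of polyhedra is defined by linear inequalities whose coefficients depend affinely on a parameter. Deciding whether $k$ points can hit all its members is the geometric form of finite adaptability in robust optimization, and is known to take polynomial time when $k$ and the dimensions are constant. We determine the complexity of this problem when $k$ is part of the input, in binary. If only the right-hand sides vary, it is \NEXP-complete, already for two-parameter families of polygons with a bounded number of sides. In general, it is complete for the succinct existential theory of the reals, already for two-parameter families in $\RR^3$. Finite adaptability is thus provably harder than the two-stage problem that it approximates, and it is undecidable whether its values obey a given convergence bound. We also show that deciding whether $k$ translates of a convex polytope can cover another convex polytope is \NEXP-complete in some fixed dimension.
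\end{abstract}

\maketitle

\section{Introduction}

This paper determines the complexity of a continuous hitting set problem introduced by Cardinal, Goaoc and Wajsbrot~\cite{CGW}. We first show that it is complete for nondeterministic exponential time, over the bits or over the reals according to which coefficients vary. We then draw consequences for robust optimization that rely on no complexity assumption. Finally, we prove the same hardness for the classical covering numbers of convex bodies. All polygons and polyhedra are convex and may be degenerate, a polytope is a bounded polyhedron, and $[n]=\{1,\dots,n\}$.

\subsection{The hitting set problem}

Let $\Omega\subseteq\RR^p$ be a polyhedron and let $A\colon\RR^p\to\RR^{m\times d}$ and $b\colon\RR^p\to\RR^m$ be affine maps. The polyhedra
\[ P(\omega)=\{x\in\RR^d\colon A(\omega)x\le b(\omega)\},\qquad \omega\in\Omega, \]
form an \emph{affine family} $P(\Omega)$. The family has \emph{constant matrix} if $A$ does not depend on $\omega$. A \emph{hitting set} is a set of points that meets every $P(\omega)$. We study the following problem.

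\begin{quote}
\textit{Given an affine family $P(\Omega)$ and an integer $k$, can $P(\Omega)$ be hit by at most $k$ points?}
\end{quote}

\noindent
The domain $\Omega$ is given by inequalities. All data are rational, and all numbers, including $k$, are written in binary. The input does not list the members of the family, so a smallest hitting set can be exponentially larger than the input.

\subsection{Context: finite adaptability}

In a two-stage robust linear program, one picks $x_f\in\RR^\ell$, observes $\omega\in\Omega$, and then picks $x_s\in\RR^d$ subject to
\begin{equation}\label{eq:cons}
A_f(\omega)x_f+A_s(\omega)x_s\le b(\omega).
\end{equation}
The goal is to minimize the worst case of $c_f^Tx_f+c_s(\omega)^Tx_s$. All dependences on $\omega$ are affine. Bertsimas and Caramanis~\cite{BC} suggested preparing $k$ second-stage plans in advance. This is \emph{finite adaptability}, and its value is
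\[ \val_k=\inf_{x_f,\,x_s^1,\dots,x_s^k}\ \sup_{\omega\in\Omega}\ \inf\bigl\{c_f^Tx_f+c_s(\omega)^Tx_s^i\colon i\in[k],\ (x_f,x_s^i)\text{ satisfies \eqref{eq:cons}}\bigr\}. \]
The \emph{decision version} asks whether some choice of $x_f,x_s^1,\dots,x_s^k$ has worst-case cost at most a given number. For $\ell=0$ this is the hitting set problem~\cite{CGW}. We speak of \emph{right-hand-side uncertainty} when $A_f$, $A_s$ and $c_s$ are constant.

\subsection{Our results}

\noindent\emph{Hitting sets.} A family with constant matrix consists of the parallel sections of one convex polyhedron in $\RR^{d+p}$. Such families already encode arbitrary nondeterministic computations when $d=p=2$.

\begin{theorem}\label{thm:plane}
The hitting set problem for affine families with constant matrix is \NEXP-complete. In fact, there are a polygon $\Omega\subset\RR^2$, a matrix $A\in\mathbb Q^{m\times2}$, a vector $a$, an affine map $b$ and an integer $\kappa$ for which it is \NEXP-complete to decide, given an integer $N$, whether the polygons
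\[ \{x\in\RR^2\colon Ax\le Nb(\omega)-a\},\qquad\omega\in\Omega, \]
can be hit by $\kappa(N+1)$ points.
\end{theorem}

\noindent
By the time hierarchy theorems, this planar problem has no polynomial-time algorithm and is not even in \NP.

When the matrix varies, the relevant class is \SER, the succinct version of the existential theory of the reals. It equals nondeterministic exponential time on the real RAM~\cite[Lemma~2]{BDLZ}, and lies between \NEXP{} and \textsf{EXPSPACE}.

\begin{theorem}\label{thm:real}
The hitting set problem for affine families is \SER-complete, already for families of polytopes with $d=3$ and $p=2$.
\end{theorem}

\noindent\emph{Finite adaptability.} Our upper bounds allow a first stage (Proposition~\ref{prop:upper}). The decision version of finite adaptability is therefore \SER-complete in general, and \NEXP-complete under right-hand-side uncertainty. The hardness is present in the sequence of values of a single program. Call a two-stage program \emph{planar} if it has right-hand-side uncertainty, $\ell=1$ and $d=p=2$.

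\begin{theorem}\label{thm:adapt}
\textup{(i)} There are a planar program and an integer $\kappa$ with the following properties. The two-stage value is $0$, $\val_k=O(1/k)$, and $\val_{\kappa(N+1)}\ge1/N$ for every integer $N\ge1$. Deciding, given $N$, whether equality holds is \NEXP-complete.

\textup{(ii)} Given a planar program and an integer $\kappa$, it is undecidable whether $\val_{\kappa(N+1)}\le1/N$ holds for all $N\ge 1$. It is also undecidable whether this holds for some $N\ge1$.
\end{theorem}

\noindent\emph{Covering numbers.} The translates $x_1+T,\dots,x_k+T$ cover $K$ exactly when $x_1,\dots,x_k$ hit the affine family $\{\omega-T\colon\omega\in K\}$. Even this most basic kind of family is intractable. We write $e_1$ for the first unit vector.

\begin{theorem}\label{thm:cover}
There are a dimension $n$ and two full-dimensional rational polytopes $K,T\subset\RR^n$ for which it is \NEXP-complete to decide, given an integer $N$, whether $K+[0,N]e_1$ can be covered by $N+1$ translates of $T$.
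\end{theorem}

\subsection{Background and related works}

\subsubsection{Complexity of finite adaptability}

Bertsimas and Caramanis~\cite{BC} proved \NP-hardness for $k=2$ in unbounded dimension. Cardinal, Goaoc and Wajsbrot~\cite{CGW} gave a polynomial algorithm when $k,\ell,d,p$ are all constant. They also gave a real-RAM algorithm with running time $O(km^2)$ for hitting one-parameter families of polytopes in fixed dimension. Theorem~\ref{thm:plane} shows that their first result fails as soon as $k$ is unrestricted. Under right-hand-side uncertainty, Kedad-Sidhoum, Medvedev and Meunier~\cite{KMM} reduced the cases $k\le3$ and $p=1$ to linear programs. They also showed that $\val_k$ need not tend to the two-stage value. Kurtz~\cite{Kurtz} proved that finding the least number of plans that attains the two-stage value is \NP-hard for finite uncertainty sets.

The closest work is the classification of Poss, Kurtz, Goerigk and Henke~\cite{PKGH}. For continuous variables and a polyhedral uncertainty set that does not depend on the decisions, they list \NP-hardness for every fixed $k\ge2$. They also note that it is not known in general whether finite adaptability, with $k$ in the input, can be harder than the two-stage problem~\cite[Section~5]{PKGH}. For binary $k$, our results answer this unconditionally. Indeed, under right-hand-side uncertainty the two-stage problem is in \coNP~\cite[Theorem~12]{PKGH}, and $\NEXP\not\subseteq\coNP$. For the planar programs of Theorem~\ref{thm:adapt} it is just a linear program, with one copy of $x_s$ per vertex of $\Omega$.

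\subsubsection{Related hardness results}

Hitting an explicit list of planar objects is typically \NP-hard~\cite{FPT}, and some continuous covering problems in nonconvex polygons are $\exists\RR$-complete~\cite{Abr,AAM}. In fixed dimension, hardness is known for counting integer points in translates of a polytope~\cite{NP}. It is also known for two-stage stochastic programs with a single random parameter~\cite{Buch}. We refer to Nasz\'odi~\cite{Nas} for a survey of covering numbers. We know of no earlier \NEXP-hardness result for them, or for finite adaptability.

On the machine side, our reductions use known ideas. Storing a stack in a real number goes back to Moore~\cite{Moore} and to Siegelmann and Sontag~\cite{SS}. Gottesman and Irani~\cite{GI} obtained \NEXP-hardness from fixed local rules, with the size of the system as the only input. Periodically specified constraints were studied by Orlin~\cite{Orlin} and by Marathe et al.~\cite{MHSR}. Our contribution is to realize such systems by convex objects of fixed dimension, with no integrality constraint and no circuit in the input.

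\section{Exponential complexity bounds}

\begin{proposition}\label{prop:upper}
The decision version of finite adaptability is in \SER. Under right-hand-side uncertainty it is in \NEXP.
\end{proposition}

\begin{proof}
Treat the bound on the cost as an additional row of~\eqref{eq:cons}, and let $\Omega$ have $v$ defining inequalities. A vector $\xi=(x_f,x_s^1,\dots,x_s^k)$ is a solution unless some $\omega\in\Omega$ makes every plan violate one of its rows. For fixed $\xi$, the latter is an existential sentence in $p$ variables, built on $s=k(m+1)+v$ polynomials of degree at most one. It can be decided with $s^{O(p)}$ arithmetic operations, and on integer data the bitsizes grow by a factor $2^{O(p)}$ \cite[Theorem~13.13]{BPR}. Both $k$ and $s^{O(p)}$ are at most exponential in a polynomial of the input size. A real RAM can thus guess and check $\xi$ in exponential time.

Under right-hand-side uncertainty, all inequalities are jointly linear in $(\xi,\omega)$. Choose one violated row per plan and add the inequalities of $\Omega$. By Helly's theorem, this system has a solution $\omega$ if and only if each subsystem of at most $p+1$ inequalities has one. Eliminating $\omega$ from such a subsystem leaves strict or weak linear inequalities in $\xi$, with coefficients of polynomial bitsize. The set of solutions $\xi$ is a Boolean combination of such inequalities. If it is nonempty, it therefore contains a rational point of bitsize polynomial in $k$ and the input size~\cite[Chapter~10]{Sch}. We guess this point and check it as above.
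\end{proof}

\section{Relation between clause systems and hitting sets}

This section contains the construction behind Theorems~\ref{thm:plane}--\ref{thm:adapt}. We first show that two parameters can simulate any finite number of one-parameter families. We then design one-parameter families that act as logical clauses.

\subsection{Merging one-parameter families}

\begin{lemma}\label{lem:merge}
Let $P_1,\dots,P_q$, with $q\ge2$, be affine families over $[0,1]$ whose members all lie in a given box $X\subset\RR^d$. One can construct in polynomial time a polygon $\Omega\subset\RR^2$ and an affine family of polytopes $P(\Omega)$ such that
\begin{itemize}
\item[(i)] every $P_j(\sigma)$ is a member of $P(\Omega)$, and
\item[(ii)] every member of $P(\Omega)$ contains some $P_j(\sigma)$.
\end{itemize}
In particular, a set hits $P(\Omega)$ if and only if it hits all the families $P_j$. If every $P_j$ has constant matrix, then so does $P$.
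\end{lemma}

\begin{proof}
Let $\Omega=\conv\{(s,s^2)\colon s\in\{3j,3j+1\},\ j\in[q]\}$ and put
\[ \sigma_j(\omega)=\omega_1-3j,\qquad D_j(\omega)=\omega_2-(6j+1)\omega_1+3j(3j+1). \]
At a vertex of $\Omega$, the number $\sigma_j$ is an integer and $D_j=\sigma_j(\sigma_j-1)$. So $D_j\ge\dist(\sigma_j,[0,1])$ at the vertices, and by convexity on all of $\Omega$.

Write each inequality of $P_j$ as $\rho(x,\sigma)\le0$. Choose $\Gamma$ that bounds $|\rho|$ and $|\partial\rho/\partial\sigma|$ on $X\times[0,1]$ for all these inequalities. Let $P(\omega)$ be the set of $x\in X$ that satisfy, for every $j$, the block of inequalities
\[ \rho(x,\sigma_j(\omega))\le2\Gamma D_j(\omega)\qquad\text{for all inequalities $\rho$ of }P_j. \]
This is an affine family, with constant matrix if the $P_j$ have one.

Let $\bar\sigma_j$ be the point of $[0,1]$ nearest to $\sigma_j$. Since $\rho$ is affine in $\sigma$, we have $\rho(x,\sigma_j)\le\rho(x,\bar\sigma_j)+\Gamma D_j$ for $x\in X$. Hence block $j$ holds on $P_j(\bar\sigma_j)$, and it holds on all of $X$ when $D_j\ge1$. Now $D_j<1$ forces $3j-1<\omega_1<3j+2$, which happens for at most one $j$. This proves~(ii). Along the edge of $\Omega$ from $s=3j$ to $s=3j+1$, we have $D_j=0$ while $\sigma_j$ runs through $[0,1]$. There $P(\omega)=P_j(\sigma_j(\omega))$, which proves~(i).
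\end{proof}

\subsection{Clause systems}

Fix $d\in\{2,3\}$. A \emph{clause system} of length $N$ with $n$ \emph{sites} has unknowns
\[ u_a(i),\ v_a(i)\in[0,1]^{d-1}\qquad(a\in[n],\ 0\le i\le N), \]
and consists of pins and clauses. A \emph{pin} prescribes one of the $v_a(i)$. A \emph{clause} has an integer \emph{offset} $o\ge0$, an interval of integers $J\subseteq\{0,\dots,N-\max(o,1)\}$, and affine functions $L_a,G_a,R_a\colon\RR^{d-1}\to\RR$ for $a\in[n]$. Its meaning depends on a number $\delta\in(0,1)$. It requires that for all $i\in J$ and all $\theta\in(-1,1)$, some site $a$ satisfy
\begin{equation}\label{eq:clause}
\theta\le L_a(u_a(i))+\frac{i+\delta\theta}{N+1}\,G_a(u_a(i))\qquad\text{or}\qquad\theta\ge R_a(v_a(i+o)).
\end{equation}
The clause is \emph{plain} if all $G_a$ vanish, and then $\delta$ plays no role. We only use clauses of two forms.

\begin{lemma}\label{lem:forms}
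\textup{(i)} For any nonempty set $S$ of sites, any site $b$ and any affine functions $L_a$ and $R$, the requirement
\[ \max_{a\in S}L_a(u_a(i))\ge R(v_b(i+o))\qquad(i\in J) \]
can be written as a plain clause.

\textup{(ii)} Let $L,G$ be affine functions of $u_a(i)$ and let $R$ be an affine function of $v_b(i)$, with $|G|\le1$ and $|R|<1$ on $[0,1]^{d-1}$. Then the requirement $R\le L+(i+\delta R)G/(N+1)$ for $i\in J$ can be written as a clause whose data do not involve $\delta$.
\end{lemma}

\begin{proof}
Let the functions that are not mentioned be $L_a\equiv-1$, $G_a\equiv0$ and $R_a\equiv1$, so that they cover no $\theta\in(-1,1)$. In~(i), scale both sides so that $|R|<1$. In both cases the second alternative of~\eqref{eq:clause} then covers $[R,1)$. The first one covers a closed half-line $(-\infty,\theta^*]$; in~(ii) this uses $\delta|G|/(N+1)<1$. So the clause holds at $i$ if and only if $\theta=R$ satisfies the first alternative.
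\end{proof}

\subsection{A geometric realization}

We force the points of the hitting set onto parallel tracks, at integer positions. Each point keeps the freedom to move across its track, and this displacement stores an unknown. One extra track serves as a clock. A clause is a polytope that slides along the tracks and contains a clock point at all times, except during a short window around each integer. During that window, the points that store the unknowns must hit it.

\begin{lemma}\label{lem:real}
Given a clause system of length $N$ with $n$ sites, one can compute in polynomial time a number $\delta\in(0,1)$ and a list of one-parameter affine families of polytopes in $\RR^d$ with the following property. The families have a common hitting set of size at most $(2n+1)(N+1)$ if and only if the system has a solution for this $\delta$.
\end{lemma}

\begin{proof}
We use coordinates $(x,y,z)$ and always impose $0\le z\le1$. For $d=2$, omit $z$ throughout.

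\smallskip\noindent\emph{Tracks.} Let $o_{\max}$ be the largest offset. Put $\eps=1/(300n)$ and $h_a=3a\eps$, and define the affine functions
\[ h^\pm=(o_{\max}+1)(\pm y-1),\qquad T_a(h)=(1+2h_a)h-h_a^2=h+h^2-(h-h_a)^2. \]
For each site $a$, the \emph{upper track} $(+)$ and the \emph{lower track} $(-)$ are the sets where $h_a\le h^\pm\le h_a+\eps$. The \emph{position} and the \emph{value} of a point with respect to these tracks are
\[ \xi_a^\pm=x\mp T_a(h^\pm),\qquad \nu_a^\pm=\bigl((h^\pm-h_a)/\eps,\ z\bigr). \]
Position and value identify each track with $\RR\times[0,1]^{d-1}$. The \emph{clock track} is the set $y=0$, with position $x+\frac14$. These $2n+1$ tracks are pairwise disjoint.

For each track, take the family whose member at time $\tau\in[0,N+1]$ is the set of points of the track with position in $[\tau-1,\tau]$. A point at position $\xi$ hits this member for $\tau\in[\xi,\xi+1]$. So each track needs at least $N+1$ points, and $N+1$ points suffice exactly when their positions are $0,1,\dots,N$. A hitting set of the allowed size therefore has one point at each of these positions on each track, and no other point.

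Let $u_a(i)$ and $v_a(i)$ be the values of the points at position $i$ on the upper and lower track of $a$. So far these values are arbitrary. A pin is enforced by a family consisting of a single point.

\smallskip\noindent\emph{Clause families.} Choose $C\ge1$ such that, for every clause and every site, $|L_a|+|G_a|$ and $|R_a|$ are at most $C(1+|h|)$ at the argument $((h-h_a)/\eps,z)$, for all $h\in\RR$ and $z\in[0,1]$. Put $\delta=\eps^2/C$.

For a clause with $J=\{i_0,\dots,i_1\}$, take the family whose member at time $\tau\in[i_0-\frac12,i_1+\frac12]$ is defined by $|y|\le2$ and
\begin{align}
&\delta\ \le\ x+\tfrac14+\tfrac12oy-\lfloor o/2\rfloor-\tau\ \le\ 1-\delta,\label{eq:slab}\\
&\xi_a^+-\tau+\delta L_a(\nu_a^+)+\frac{\delta\tau}{N+1}\,G_a(\nu_a^+)\ \ge\ 0&&(a\in[n]),\label{eq:top}\\
&\tau+o-\xi_a^--\delta R_a(\nu_a^-)\ \ge\ 0&&(a\in[n]).\label{eq:bot}
\end{align}
This is an affine family of polytopes. The terms with a factor $\delta$ have total absolute value at most $\eps^2(1+|h^+|)$ in~\eqref{eq:top}, and at most $\eps^2(1+|h^-|)$ in~\eqref{eq:bot}. For $h\le-1$ we have $-T_a(h)\ge|h|\ge\frac34+\eps^2(1+|h|)$. Consequently,
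\begin{equation}\label{eq:far}
\begin{aligned}
&\text{\eqref{eq:top} holds whenever $y\le0$ and $x-\tau\ge-\tfrac34$,}\\
&\text{\eqref{eq:bot} holds whenever $y\ge0$ and $\tau+o-x\ge-\tfrac34$.}
\end{aligned}
\end{equation}

\smallskip\noindent\emph{Outside the windows.} By~\eqref{eq:far}, a point of the clock track lies in the polytope as soon as it satisfies~\eqref{eq:slab}. If $\dist(\tau,\mathbb Z)\ge\delta$, the clock point at position $\lceil\tau\rceil+\lfloor o/2\rfloor$ does so. This position is in $\{0,\dots,N\}$ by our assumption on $J$. The polytope is thus hit, whatever the values are.

\smallskip\noindent\emph{Inside a window.} Let $\tau=i+\delta\theta$ with $i\in J$ and $|\theta|<1$. No clock point satisfies~\eqref{eq:slab}. On the tracks of $a$ we have $0\le h^\pm\le0.02$ and $0\le T_a(h^\pm)\le0.03$. Let $\phi=\frac14$ if $o$ is even, and $\phi=\frac34$ if $o$ is odd. The middle term of~\eqref{eq:slab} is then within $0.05$ of $j-i+\phi$ for an upper point at position $j$, and within $0.05$ of $j-o-i+\phi$ for a lower one. Hence~\eqref{eq:slab} selects exactly the upper points at position $i$ and the lower points at position $i+o$.

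Consider the upper point of a site $b$ at position $i$. It satisfies~\eqref{eq:bot} by~\eqref{eq:far}. For $a\ne b$,
\[ \xi_a^+-\tau=-\delta\theta+(h^+-h_a)^2-(h^+-h_b)^2\ \ge\ -\eps^2+4\eps^2-\eps^2=2\eps^2, \]
so it satisfies the inequality~\eqref{eq:top} of index $a$. For $a=b$ we have $\xi_b^+-\tau=-\delta\theta$, and~\eqref{eq:top} becomes the first alternative of~\eqref{eq:clause} for the site $b$.

The lower point of $b$ at position $i+o$ is symmetric. It satisfies~\eqref{eq:top} by~\eqref{eq:far}, and
\[ \tau+o-\xi_a^-=\delta\theta+(h^--h_a)^2-(h^--h_b)^2. \]
So it satisfies~\eqref{eq:bot} for $a\neq b$, while for $a=b$ this inequality becomes the second alternative of~\eqref{eq:clause}. The family is therefore hit if and only if the clause holds.
\end{proof}

\noindent
For a track or a plain clause, the member at time $\tau$ is the translate by $\tau e_1$ of a polytope that depends neither on $N$ nor on $J$. This is what allows us to fix the instance in the next section.

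\section{Hitting a two-parameter family of polygons}

\subsection{Register machines}

A \emph{register machine} $\mathcal M$ has configurations in $[0,1]^r$, two distinguished configurations $z^{\rm in}$ and $z^{\rm fin}$, and finitely many instructions. An instruction $f$ consists of a closed box $\prod_aI_{f,a}\subseteq[0,1]^r$ and a map $z\mapsto(g_{f,a}(z_a))_{a\in[r]}$ from this box to $[0,1]^r$, where each $g_{f,a}$ is affine. All data are rational.

A \emph{run of length $N$} is a sequence $z^{\rm in}=z(0),z(1),\dots,z(N)=z^{\rm fin}$ in which each $z(i)$ lies in the box of some instruction that maps it to $z(i+1)$. Let $\Lambda(\mathcal M)$ be the set of lengths $N\ge1$ of runs.

\begin{lemma}\label{lem:machine}
\textup{(i)} There is a register machine $\mathcal M$ such that $\Lambda(\mathcal M)$, written in binary, is \NEXP-hard.

\textup{(ii)} Given $\mathcal M$, it is undecidable whether $\Lambda(\mathcal M)$ is nonempty. It is also undecidable whether $\Lambda(\mathcal M)$ contains every $N\ge1$.
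\end{lemma}

\begin{proof}
Following~\cite{SS}, store a stack $w_1w_2\cdots w_h$ over the alphabet $\{1,3\}$, with $w_1$ on top, as the number $\sum_jw_j4^{-j}$. The stack is empty, has top $1$, or has top $3$ according as this number lies in $\{0\}$, $[\frac14,\frac12]$ or $[\frac34,1]$. Pushing and popping a letter $w$ are the affine maps $z\mapsto(z+w)/4$ and $z\mapsto4z-w$. One more register stores the control state.

Register machines thus simulate nondeterministic multi-stack automata step for step, and these simulate multi-tape Turing machines with constant slowdown. A \emph{jump} is an instruction whose map is constant and equal to $z^{\rm fin}$. We choose $z^{\rm fin}$ so that no instruction applies to it.

For~(ii), simulate a deterministic automaton started on empty stacks. If only its halting state may jump, then $\Lambda(\mathcal M)$ is nonempty exactly when the automaton halts. If instead all the other states may jump, then $\Lambda(\mathcal M)$ contains every $N\ge1$ exactly when it never halts.

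For~(i), padding gives a \NEXP-complete language $\mathcal L$ that is decided in nondeterministic time $O(2^{|w|})$. Let $n(w)\ge2^{|w|}$ be the integer with binary expansion $1w$. Conversion from unary to binary takes linear time. So there are a constant $C$ and a multi-stack automaton that, started with $1^n$ on a stack, can accept if and only if $n=n(w)$ for some $w\in\mathcal L$, and can then do so within $Cn$ steps. Let it idle once it has accepted.

Our machine first spends a nondeterministic number $n\ge1$ of steps pushing $1$ on both the input stack and a timer stack. It then simulates the automaton and pops the timer at every $C$-th step. Once the timer is empty, the only available instruction is a jump from the accepting state. Thus $\Lambda(\mathcal M)=\{(C+1)n(w)+1\colon w\in\mathcal L\}$.
\end{proof}

\subsection{From runs to polygons}

\begin{proposition}\label{prop:plane}
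From a register machine $\mathcal M$ one can compute an integer $\kappa$, a polygon $\Omega$, and an affine family of polytopes
\[ P(\omega)=\{(t,x)\in\RR\times\RR^2\colon at+Ax\le b(\omega)\}\subset[0,1]\times\RR^2,\qquad\omega\in\Omega, \]
with the following properties. Let $H(t)$ be the least size of a hitting set of the slices $\{x\colon(t,x)\in P(\omega)\}$, $\omega\in\Omega$.
\begin{itemize}
\item[(i)] All slices at $t=0$ are nonempty, and $H(0)=\infty$.
\item[(ii)] For $0<t\le1$ we have $H(t)\ge\kappa(1/t+1)$ and $H(t)=O(1/t)$.
\item[(iii)] For integers $N\ge1$, we have $H(1/N)=\kappa(N+1)$ if and only if $N\in\Lambda(\mathcal M)$.
\end{itemize}
\end{proposition}

\begin{proof}
We build a clause system with $d=2$. It has one site for each register $a$ and one for each instruction $f$. We pin $v_a(0)=z_a^{\rm in}$ and $v_a(N)=z_a^{\rm fin}$. Write $I_{f,a}=[\alpha_{f,a},\beta_{f,a}]$ and $\chi_f(i)=1-3u_f(i)$. By Lemma~\ref{lem:forms}(i), plain clauses can impose, for $0\le i<N$, all $a$ and $f$, and both signs,
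\begin{gather*}
\pm u_a(i)\ge\pm v_a(i),\qquad\qquad \max\nolimits_fu_f(i)\ge1,\\
\max\{\chi_f(i),\,u_a(i)-\alpha_{f,a}\}\ge0,\qquad\max\{\chi_f(i),\,\beta_{f,a}-u_a(i)\}\ge0,\\
\max\{\chi_f(i),\,\pm g_{f,a}(u_a(i))\}\ge\pm v_a(i+1).
\end{gather*}

In a solution, each $i<N$ has an instruction $f$ with $u_f(i)=1$, so that $\chi_f(i)=-2$. The clauses then say that $f$ applies to $(v_a(i))_{a\in[r]}$ and maps it to $(v_a(i+1))_{a\in[r]}$. So a solution yields a run. Conversely, given a run, put $u_a(i)=v_a(i)=z_a(i)$. Let $u_f(i)$ be $1$ for the instruction used at step $i$ and $0$ for the others. The unused instructions have $\chi_f(i)=1$, which satisfies their clauses. Hence the system is solvable if and only if $N\in\Lambda(\mathcal M)$.

Apply Lemma~\ref{lem:real} and put $\kappa=2n+1$. Split each track family in two, using $[0,N+1]=[0,N]\cup[1,N+1]$. The clause families have $\tau\in[-\frac12,N-\frac12]$, and the pins are at positions $0$ and $N$. By the remark after Lemma~\ref{lem:real}, the families now take the form
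\begin{equation}\label{eq:slide}
\{C_j+N\varphi_j(\sigma)e_1\colon\sigma\in[0,1]\},\qquad j\in[q].
\end{equation}
Here the $C_j=\{x\colon A_jx\le b_j\}$ are nonempty polygons independent of $N$, and each function $\varphi_j$ is $0$, $1$ or the identity.

The families~\eqref{eq:slide} make sense for every real $N\ge1$. Each track still needs at least $N+1$ points. On the other hand, $O(N)$ points suffice overall, because every polygon that moves contains a horizontal segment of length at least $1-2\delta$.

Finally, apply Lemma~\ref{lem:merge} in $\RR^3$ to the families with constant matrix
\[ P_j(\sigma)=\{(t,x)\colon0\le t\le1,\ A_j(x-\varphi_j(\sigma)e_1)\le tb_j\}. \]
Both conclusions of that lemma pass to the slices at any fixed $t$. At $t=1/N$, the slices of the $P_j$ are the polygons~\eqref{eq:slide} scaled by $1/N$, which gives (ii) and~(iii). At $t=0$ they are the single points $\varphi_j(\sigma)e_1$, which gives~(i).
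\end{proof}

\subsection{Proofs of Theorems~\ref{thm:plane} and~\ref{thm:adapt}}

\begin{proof}[Proof of Theorem~\ref{thm:plane}]
Membership in \NEXP{} follows from Proposition~\ref{prop:upper}. For hardness, apply Proposition~\ref{prop:plane} to the machine of Lemma~\ref{lem:machine}(i). The slices at $t=1/N$, scaled by $N$, are the polygons $\{x\colon Ax\le Nb(\omega)-a\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adapt}]
Given $\mathcal M$, consider the planar program with first-stage variable $t$, second-stage variable $x$, cost $t$, and the constraints $at+Ax\le b(\omega)$ of Proposition~\ref{prop:plane}. Its two-stage value is $0$ by part~(i) of that proposition. We have $\val_k=\inf\{t\colon H(t)\le k\}$, so parts (i) and~(ii) give $\val_k=O(1/k)$ and $\val_{\kappa(N+1)}\ge1/N$.

The feasible tuples $(t,x^1,\dots,x^k)$ form a closed set, and they may be restricted to a fixed box. So the infimum is attained whenever it is finite. By part~(iii), $\val_{\kappa(N+1)}=1/N$ if and only if $N\in\Lambda(\mathcal M)$. Both statements now follow from Lemma~\ref{lem:machine} and Proposition~\ref{prop:upper}.
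\end{proof}

\section{Left-hand-side uncertainty}

We now take $d=3$, so that each point stores two numbers. This gives us addition, and clauses that are not plain give us multiplication.

\subsection{Arithmetic with clauses}

A \emph{variable} is a sequence $Z(0),\dots,Z(N-1)$ of real unknowns, all ranging over a given nondegenerate compact interval.

\begin{lemma}\label{lem:arith}
Clause systems with $d=3$ can express, for every $\delta$ and with polynomial overhead, any list of constraints of the following kinds.
\begin{itemize}
\item[(i)] $(Z_1(i+o_1),\dots,Z_s(i+o_s))\in\Pi$ for all $i$ in a given interval. Here $\Pi$ comes from a fixed finite collection of finite unions of closed polyhedra.
\item[(ii)] $Z'(i)=Z(i)Z''(i)$ for all $i$. Here $Z$ and $Z'$ range over $[-\frac12,\frac12]$, and $Z''$ ranges over $[-1,1]$.
\end{itemize}
\end{lemma}

\begin{proof}
Create a site for each ordered pair of variables, including the auxiliary ones introduced below. Up to rescaling the ranges to $[0,1]$, we store $Z(i)$ in the first coordinate of $v_{(Z,Z)}(i)$. Pairs of opposite inequalities from Lemma~\ref{lem:forms}(i) force $u_{(Z,Z')}(i)$ to store $(Z(i),Z'(i))$.

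In the same way, we can equate any variable at index $i+o$ with any affine function of two variables at index $i$. In~(i), shift the index so that the least $o_j$ is $0$. We can then store any affine form in the $Z_j(i+o_j)$ in an auxiliary variable at index $i$. Lemma~\ref{lem:forms}(i) lets us require that at least one of several such variables be nonnegative. A finite union of closed polyhedra is defined by a conjunction of such disjunctions, which proves~(i).

For~(ii), introduce a variable $F$ with range $[-1,1]$, and variables $Z^\pm=Z\mp F$. Apply Lemma~\ref{lem:forms}(ii) for both signs, with $R=Z$, $L=Z^\pm$ and $G=\pm Z''$. The two resulting inequalities are opposite, and together they say that
\[ F(i)=\frac{(i+\delta Z(i))\,Z''(i)}{N+1}. \]
The right-hand side always lies in $[-1,1]$, so this puts no restriction on $Z$ and $Z''$. Call this variable $F[Z,Z'']$. Treating $0$ and $1$ as variables fixed by~(i), impose the linear equation
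\[ F[Z,Z'']-F[0,Z'']=F[Z',1]-F[0,1]. \]
Its two sides are $\delta ZZ''/(N+1)$ and $\delta Z'/(N+1)$, so it is equivalent to $Z'=ZZ''$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:real}}

We use two known results. A language is in $\exists\RR$ if and only if a nondeterministic real RAM decides it in polynomial time~\cite{EHM}. It is $\exists\RR$-complete to decide whether a system of equations of the forms $X_a=1$, $X_a+X_b=X_c$ and $X_aX_b=1$ has a solution with all unknowns in $[\frac12,2]$~\cite{AAM}. We replace $X_a=1$ by $X_aX_a=1$.

\begin{proof}[Proof of Theorem~\ref{thm:real}]
Membership follows from Proposition~\ref{prop:upper}. Let $\mathcal L\in\SER$. An exponentially padded version of $\mathcal L$ is in $\exists\RR$. So from a word $w$ one can compute, in exponential time, a system $\Phi_w$ of the above kind that is solvable if and only if $w\in\mathcal L$.

Fix a deterministic one-tape Turing machine that computes $\Phi_w$ and then announces its equations one at a time. To announce $X_a+X_b=X_c$, it enters a state $\mathsf{load}_U$ with its head on cell $a$, later $\mathsf{load}_V$ on cell $b$, later $\mathsf{load}_W$ on cell $c$, and then a state $\mathsf{add}$. To announce $X_aX_b=1$, it uses $\mathsf{load}_U$, $\mathsf{load}_V$ and a state $\mathsf{inv}$ in the same way. These five states occur at no other time, and the machine idles when it is done.

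Choose $M=2^{|w|^{O(1)}}$ so that the computation fits in an $M\times M$ tableau, with unvisited end markers in cells $0$ and $M-1$. Put $N=M^2$, and give cell $c$ at time $t$ the index $i=Mt+c$. A variable $S$ holds the entries of the tableau, coded by finitely many integers. We add variables $X,U,V,W$ with range $[\frac12,2]$, and the product $Y=(U/4)(V/2)$. We impose the following constraints at all indices where they make sense.
\begin{itemize}
\item The entries $S(0),\dots,S(M)$ are the initial configuration followed by an end marker. This takes $|w|+O(1)$ constraints on intervals of indices.
\item The entry $S(i+M)$ is obtained from $S(i-1),S(i),S(i+1)$ by the transition rule. End markers never change.
\item $X(i+M)=X(i)$.
\item $U(i)=X(i)$ if $S(i)$ carries the state $\mathsf{load}_U$, and $U(i)=U(i-1)$ otherwise. The same holds for $V$ and $W$.
\item $U(i)+V(i)=W(i)$ if $S(i)$ carries $\mathsf{add}$, and $Y(i)=\frac18$ if $S(i)$ carries $\mathsf{inv}$.
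\end{itemize}
Since $S$ takes finitely many values, Lemma~\ref{lem:arith} covers all these constraints.

The first two force $S$ to be the tableau. The third attaches one real number $X_c$ to each cell $c$. The fourth makes $U,V,W$ hold the numbers loaded most recently, and the fifth checks the announced equations. The constraints are therefore satisfiable if and only if $\Phi_w$ is. Lemmas~\ref{lem:arith}, \ref{lem:real} and~\ref{lem:merge} turn them, in time polynomial in $|w|$, into a hitting set instance with $d=3$ and $p=2$.
\end{proof}

\section{Covering a polytope by translates of another}

Theorem~\ref{thm:cover} needs a different construction, since every translation is now allowed. Each translate will represent one step of a run, and will cover one interval on each of several long parallel edges. A count of lengths forces these intervals to tile the edges. The discrete choices come from the order of the intervals on one edge, where two consecutive translates may or may not trade places.

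\subsection{Runs with binary choices}

Take the machine $\mathcal M$ of Lemma~\ref{lem:machine}(i). Repeating instructions if necessary, index them by $\{0,1\}^h$ with $h\ge1$. Form a directed graph with a node $v$ for each binary word of length less than $h$, and a node $v^*$ for each nonempty word of length at most $h$. For $|v|<h$ and $b\in\{0,1\}$ there are two arcs, each with an integer \emph{shift}:
\begin{itemize}
\item an arc from $v$ to $(vb)^*$, with shift $b$;
\item an arc from $(vb)^*$, with shift $-b$. If $|vb|<h$, it leads to $vb$. If $|vb|=h$, it leads to the empty word and executes the instruction $vb$.
\end{itemize}
Arcs that execute no instruction leave the configuration unchanged.

Label the nodes by distinct rationals in $[0,1]$, and put $\sigma=r+2$. A \emph{state} is a vector $u=(q,q^2,z)\in[0,1]^\sigma$, where $q$ is a label and $z$ is a configuration. A \emph{move} is a triple $(u,u',s)$ such that an arc of shift $s$ takes the state $u$ to the state $u'$. Let $u^{\rm in}$ and $u^{\rm fin}$ be the states at the empty word with configurations $z^{\rm in}$ and $z^{\rm fin}$. For $N\ge1$, a sequence of $N$ moves leads from $u^{\rm in}$ to $u^{\rm fin}$ if and only if $N\in2h\Lambda(\mathcal M)$.

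The moves along any one arc form a polytope. Let $W\subset\RR^{2\sigma+1}$ be the convex hull of all moves.

\begin{lemma}\label{lem:pure}
If $(u,u',s)\in W$, where $u$ is a state and $s$ is an integer, then $(u,u',s)$ is a move.
\end{lemma}

\begin{proof}
Write the triple as a convex combination, with positive weights, of moves along distinct arcs. Since $u$ starts with $(q,q^2)$ and the parabola is strictly convex, all these arcs leave the node labelled $q$. If there were two of them, their shifts would be $0$ and $1$, and we would have $0<s<1$.
\end{proof}

\subsection{The two polytopes}

Let $E=\{\mathsf{clock},\mathsf{swap},\mathsf{rest}\}\cup[\sigma]$, so that $|E|\ge6$, and let $\eta=1/(10\sigma)$. For $w=(u,u',s)\in W$, define the intervals
\begin{align*}
J_{\mathsf{clock}}(w)&=[0,1],& J_j(w)&=[\eta u_j,\ 1+\eta u'_j]\quad(j\in[\sigma]),\\
J_{\mathsf{swap}}(w)&=[s,s+1],& J_{\mathsf{rest}}(w)&=\bigl[-\eta\textstyle\sum_ju_j,\ 1-\eta\sum_ju'_j\bigr].
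\end{align*}
They all lie in $[-1,2]$, and their lengths add up to $|E|$. Let $[\alpha_e,1+\beta_e]$ be the interval that the same formulas give for $e\in E$ at the triple $(u^{\rm in},u^{\rm fin},0)$. Then $|\alpha_e|,|\beta_e|\le\frac1{10}$ and $\sum_e\alpha_e=\sum_e\beta_e=0$.

Let $\Delta\subset\RR^{|E|-1}$ be a simplex with vertices $y_e$, $e\in E$, that has the origin in its interior. Let $B\subset\RR^{|E|-1}\times\RR^{2\sigma+1}$ be the simplex whose vertices are the points $(y_e,0)$ and the unit vectors of the second factor. Let $B'$ be the part of $B$ where each vertex $(y_e,0)$ has barycentric coordinate at most $\frac12$. Let $\alpha$ and $\beta$ be the affine functions on $B$ that take the values $\alpha_e$ and $\beta_e$ at $(y_e,0)$ and vanish at the other vertices. Define
\begin{align*}
K_N&=\{(\tau,b)\in\RR\times B\colon\alpha(b)\le\tau\le N+\beta(b)\},\\
T&=\conv\Bigl(\bigcup_{e\in E}T_e\ \cup\ [-2,3]\times\bigl(B'+\{0\}\times W\bigr)\Bigr),
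\end{align*}
where $T_e=\{(\tau,y_e,w)\colon w\in W,\ \tau\in J_e(w)\}$.

Both $K_N$ and $T$ are full-dimensional rational polytopes, and $K_{N+1}=K_1+[0,N]e_1$. The projection of $T$ to $\RR^{|E|-1}$ is $\Delta$. The projection of $B'$ contains no vertex of $\Delta$, so the part of $T$ that projects to $y_e$ is exactly the polytope $T_e$.

\subsection{Proof of Theorem~\ref{thm:cover}}

Take $K=K_1$. Membership in \NEXP{} follows from Proposition~\ref{prop:upper}. Hardness follows from the next lemma.

\begin{lemma}
For $N\ge1$, the polytope $K_N$ can be covered by $N$ translates of $T$ if and only if a sequence of $N$ moves leads from $u^{\rm in}$ to $u^{\rm fin}$.
\end{lemma}

\begin{proof}
For $e\in E$, call $[\alpha_e,N+\beta_e]\times\{(y_e,0)\}$ the \emph{edge $e$} of $K_N$. These edges have total length $N|E|$.

Suppose that the translates $T+(t_i,\bar y_i,-w_i)$, for $0\le i<N$, cover $K_N$. A translate of a simplex by a nonzero vector contains at most one vertex of that simplex. So if $\bar y_i\ne0$, the $i$-th translate meets at most one of our edges, and covers a length at most $5<|E|$. If $\bar y_i=0$, it meets the lines of the edges only when $w_i\in W$. It then meets them in the intervals $t_i+J_e(w_i)$, of total length $|E|$.

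It follows that $\bar y_i=0$ and $w_i=(u_i,u_i',s_i)\in W$ for all $i$. Moreover, for each $e$ the intervals $t_i+J_e(w_i)$ tile $[\alpha_e,N+\beta_e]$ exactly. The edge $\mathsf{clock}$ lets us renumber the translates so that $t_i=i$. The edge $\mathsf{swap}$ then shows that each $s_i$ is an integer. On an edge $j\in[\sigma]$, the $i$-th interval has its endpoints within $\frac1{10}$ of $i$ and $i+1$, so the intervals appear in their natural order. This gives
\[ u_0=u^{\rm in},\qquad u_i'=u_{i+1}\quad(0\le i<N-1),\qquad u'_{N-1}=u^{\rm fin}. \]
By Lemma~\ref{lem:pure} and induction on $i$, every $w_i$ is a move.

Conversely, let the moves $w_0,\dots,w_{N-1}$ lead from $u^{\rm in}$ to $u^{\rm fin}$, and take the translates $T+(i,0,-w_i)$. For each $e$, the intervals $i+J_e(w_i)$ tile $[\alpha_e,N+\beta_e]$. For $e=\mathsf{swap}$, this is because the shifts come in consecutive pairs $(0,0)$ or $(1,-1)$.

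Every $b\in B$ can be written as $\mu(y_e,0)+(1-\mu)b'$ with $e\in E$, $b'\in B'$ and $\mu\in[0,1]$. By convexity, the $i$-th translate contains $(\tau,b)$ for every $\tau$ in
\[ i+\mu J_e(w_i)+(1-\mu)[-2,3]\ \supseteq\ i+J_e(w_i)+(1-\mu)[-1,1]. \]
Together, these intervals cover $[\alpha_e-(1-\mu),\,N+\beta_e+(1-\mu)]$. Both $|\alpha(b)-\alpha_e|$ and $|\beta(b)-\beta_e|$ are at most $(1-\mu)/5$. So the whole fibre of $K_N$ over $b$ is covered.
\end{proof}

\section{Concluding remarks}

\begin{enumerate}
\item Two parameters are necessary in Theorem~\ref{thm:plane} unless $\EXP=\NEXP$. Indeed, for an interval $\Omega$ and right-hand-side uncertainty, finite adaptability is a linear program of size polynomial in $k$ and the input size~\cite[Proposition~1.3]{KMM}. We do not know whether Theorem~\ref{thm:real} holds with $d=2$.

\item The completeness results rely on $k$ being written in binary. In unary, the proof of Proposition~\ref{prop:upper} places the problem with fixed $p$ in $\exists\RR$, and in \NP{} for a constant matrix. The undecidability in Theorem~\ref{thm:adapt}(ii) does not depend on any encoding.

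\item Our reductions concern the exact size of a smallest hitting set. They leave open whether approximating this size within some constant factor is also \NEXP-hard in fixed dimension.

\item We did not try to minimize the dimension in Theorem~\ref{thm:cover}. Is computing covering numbers already \NEXP-hard in $\RR^3$, or in the plane?
\end{enumerate}

\end{document}
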